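# Well-Posedness Is Hard to Verify for Every Explicit Polyhedral Regularizer That Permits Substantial Undersampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Everink, Dong and Andersen showed that verifying the well-posedness of a regularized least squares problem is co-NP-hard for the $l_1$ norm and for total variation on trees. In this work, we show that this difficulty is a general feature of piecewise linear regularization. We consider efficiently constructible families of penalties on $\mathbb R^n$ that are bounded below and are given as sums of maxima of rational affine functions, with full-dimensional polyhedral constraints. Verification is co-NP-complete for *every* such family whose minimizers have codimension at least $n^\varepsilon$. This condition is necessary for well-posedness with $n-n^\varepsilon$ measurements. For the generalized LASSO, and for a single maximum with constraints, codimension $n^{o(1)}$ instead gives a subexponential algorithm. For the $l_1$ norm and for total variation on arbitrary connected graphs, we also prove a nearly maximal gap. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm distinguishes a well-posed operator with at most $\varepsilon n$ rows from one whose well-posed extensions all have rank at least $(1-\varepsilon)n$.

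## 1 Introduction

Suppose that an unknown $x\in\mathbb R^n$ is observed through a forward operator $A\in\mathbb R^{m\times n}$, giving noisy data $b\approx Ax$. When $m<n$, the data do not determine $x$. One then chooses a convex regularization function $f$ and solves

$$
\operatorname*{argmin}_{x\in\mathbb R^n}\Big\{\tfrac12\|Ax-b\|_2^2+f(x)\Big\}.\tag{1}
$$

We call $A$ *well-posed for $f$* if (1) has exactly one solution for every $b$ and this solution is a continuous function of $b$.

Sufficient conditions for uniqueness were given for the LASSO in [18] and for the generalized LASSO $f(x)=\|Lx\|_1$ in [1]. Geometric characterizations for polyhedral norms and gauges followed in [8, 16, 11]. Everink, Dong and Andersen [7] extended these to a characterization of well-posedness for convex piecewise linear functions. Uniqueness of one given solution can be tested by linear programming, as is done for tomography in [13]. Well-posedness concerns all data at once, and its characterization can involve exponentially many subdifferentials.

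In [7, Section 4.3], verifying well-posedness is proved co-NP-hard for the $l_1$ norm, for total variation on paths and trees, and for nonnegative total variation on paths. The proofs take $A$ of nullity one and use that the gradients of these functions are the vertices of a parallelotope. Related hardness results concern degeneracy of linear programs [4, 5], general position of vectors [14, 6], and recovery conditions in compressed sensing [19]. These results leave open whether a different penalty, such as total variation on a well-chosen graph, could make well-posedness easy to verify.

In this work, we rule this out. We consider functions of the form

$$
f(x)=\sum_{j=1}^{J}\max_{i\in I_j}\{v_i^Tx+w_i\}+\chi_P(x),\qquad P=\{x\mid v_i^Tx+w_i\le0\text{ for } i\in I_0\}.\tag{2}
$$

Here $J\ge1$, the sets $I_0,\dots,I_J$ partition $[N]=\{1,\dots,N\}$, and only $I_0$ may be empty. The function $\chi_P$ is zero on $P$ and infinite elsewhere. We call $f$ *explicit* if it is given in the form (2) with rational data, is bounded below, and satisfies $\dim P=n$. Such a function attains its minimum, and we define

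$$
d(f)=n-\dim(\operatorname{argmin}f).
$$

No operator of nullity greater than $d(f)$ is well-posed, see Subsection 3.1. Thus $d(f)$ limits the number of measurements that the penalty can replace.

A *family* is a sequence of explicit functions $f_n$ on $\mathbb R^n$ whose descriptions can be computed in time polynomial in $n$. The dimension $n$ may range over any efficiently recognizable infinite set in which consecutive elements have bounded ratio, such as the squares. We write $d_n=d(f_n)$, and $N_n$ for the number of terms in (2). The family is fixed. The input of its *verification problem* is a rational matrix $A$ with $n$ columns, and the question is whether $A$ is well-posed for $f_n$. We denote the bit length of $A$ by $|A|$.

**Theorem 1.1 (complexity of verifying well-posedness).** *Let $(f_n)$ be a family.*

1. *If $d_n\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, then the verification problem is co-NP-complete.*
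2. *Suppose that each $f_n$ has $J=1$ or is of the form $\|L_nx\|_1$. Then the problem can be solved in time $n^{O(d_n)}\operatorname{poly}(|A|)$. In particular, if $d_n=n^{o(1)}$, it is not co-NP-hard unless the Exponential Time Hypothesis (ETH) fails.*

For example, nonnegativity constraints alone have $d_n=0$ and are easy. Adding the linear term $\mathbf 1^Tx$ only translates the subdifferentials, but it gives $d_n=n$ and a co-NP-complete problem. For the generalized LASSO, $d_n=\operatorname{rank}L_n$.

Our second result concerns the bad measurements of [7, Section 4.2], which are small sets of rows that force every well-posed extension to have large rank. Call $f$ *standard* if it is $\lambda\|x\|_1$ or the total variation $\sum_{\{i,j\}\in E}\lambda_{ij}|x_i-x_j|$ of a connected graph. The weights must be positive and rational, and nonnegativity constraints may be added.

**Theorem 1.2 (bad measurements cannot be detected).** *Let $(f_n)$ be a family of standard functions and let $0<\varepsilon<1/2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm distinguishes the following cases for integer matrices $A$ with $n$ columns and at most $\varepsilon n$ rows:*

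- *(W) $A$ is well-posed for $f_n$.*
- *(I) Every matrix that contains the rows of $A$ and is well-posed for $f_n$ has rank at least $(1-\varepsilon)n$.*

*The same holds for matrices with at most $n^\varepsilon$ rows, unless every problem in NP has a bounded-error algorithm running in time $\nu^{O(\log\log\nu)}$ on inputs of length $\nu$.*

The main obstacle is that we do not choose $f$. The row space of $A$ passes through subdifferentials about which we know almost nothing, and any one of them could cause ill-posedness. We first locate a large collection of subdifferentials that are arranged like the faces of a simplex. We then rescale the corresponding coordinates. The rescaling preserves the intersections with this collection that encode solutions of a hard problem. When there is no solution, it excludes harmful intersections with all subdifferentials at once.

Section 2 develops the geometry of explicit functions. Section 3 uses it to construct operators with prescribed well-posedness. Section 4 proves the two theorems, together with running time lower bounds and a gap result for general families.

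## 2 The geometry of explicit functions

In Subsection 2.1, we recall the dual complex. In Subsection 2.2, we find a basis of $\mathbb R^n$ that is adapted to a large part of this complex. Subsection 2.3 improves the construction for standard functions. Throughout, $f$ is explicit. We use the usual polynomial time procedures of linear algebra and linear programming [17].

### 2.1 The dual complex

For $x\in P$ and $j\ge1$, let $I_j(x)\subseteq I_j$ be the indices attaining the $j$-th maximum. Let $I_0(x)$ be the active constraints. Then

$$
\partial f(x)=\sum_{j=1}^J\operatorname{conv}\{v_i\mid i\in I_j(x)\}+\operatorname{cone}\{v_i\mid i\in I_0(x)\}.\tag{3}
$$

We call these sets *cells*. They form a polyhedral complex, called the dual complex in [7]. For a polyhedron $F$, let $\operatorname{lin}F$ be the linear space parallel to its affine hull. We use the following standard facts, see [7, Section 2].

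- Every nonempty face of a cell is a cell. No cell contains a line, because $\dim P=n$.
- A point $u$ of the complex lies in the relative interior of a unique cell $C(u)$. Every cell containing $u$ contains $C(u)$.
- The set $X(u)=\{x\mid u\in\partial f(x)\}=\operatorname{argmin}_x\{f(x)-u^Tx\}$ satisfies $\operatorname{lin}X(u)=(\operatorname{lin}C(u))^\perp$. Moreover, $\partial f(x)=C(u)$ for $x\in\operatorname{relint}X(u)$.

In particular, the cell $C_0=C(0)$ has dimension $d=d(f)$, and cells of dimension less than $d$ do not contain the origin.

We call an integer $\Lambda\ge1$ a *height bound* if the linear span of every cell is spanned by integer vectors with entries of absolute value at most $\Lambda$. Choose $i_j\in I_j(x)$ for each $j\ge1$. The span of (3) is spanned by $\sum_jv_{i_j}$, the differences $v_i-v_{i_j}$ with $i\in I_j(x)$, and the vectors $v_i$ with $i\in I_0(x)$. Hence, if $\rho$ is a common denominator of all $v_i$, then $1+\rho\sum_i\|v_i\|_\infty$ is a height bound of polynomial bit length.

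### 2.2 Adapted bases

**Definition 2.1 (adapted basis).** Let $g\ge1$ and $q\ge0$ satisfy $g+q\le d$. An invertible matrix $U\in\mathbb Z^{n\times n}$ with columns $u_1,\dots,u_n$ is a *$(g,q)$-adapted basis* if the following holds. For every $S$ with $[g]\subseteq S\subseteq[g+q]$, some cell of dimension $|S|-1$ contains a positive multiple of each $u_i$, $i\in S$.

We obtain such bases from the tangent cone of $C_0$ at a vertex. Let $K=\operatorname{cone}(R)$ be a pointed cone with a finite set $R$ of rational generators. A face $\Phi'$ *covers* a face $\Phi$ if it contains $\Phi$ and has dimension one larger. For faces $\Phi\subseteq\Phi'$, let $\Phi'/\Phi$ be the image of $\Phi'$ in $\mathbb R^n/\operatorname{span}\Phi$. This is a pointed cone. Its faces correspond to the faces of $K$ between $\Phi$ and $\Phi'$, and its extreme rays correspond to the covers of $\Phi$ in $\Phi'$. It is *simplicial* if the number of these covers equals $\dim\Phi'-\dim\Phi$.

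These objects can be computed efficiently. We store a face as the set of generators that it contains. A generator $a$ lies in the smallest face containing $R'\subseteq R$ exactly when $\sum_{a'\in R'}a'-\theta a\in K$ for some $\theta>0$, which is a linear programming question. We can therefore list the covers of a face, and test whether a quotient is simplicial, in polynomial time.

**Lemma 2.2 (simplicial quotients give adapted bases).** *Let $v\in C_0$ be rational, and suppose that $K=\operatorname{cone}(R)$ is pointed and*

$$
v+R\subseteq C_0\subseteq v+K.\tag{4}
$$

*Given faces $\Phi\subsetneq\Phi'$ of $K$ with $\Phi'/\Phi$ simplicial, one can compute in polynomial time a $(g,q)$-adapted basis with $g=\dim\Phi+1$ and $g+q=\dim\Phi'$.*

*Proof.* By (4), $\dim K=d$, so $g+q\le d$. For every face $\Psi$ of $K$, the set $C_0\cap(v+\Psi)$ is a face of $C_0$, and hence a cell. It contains $v$ and $v+(R\cap\Psi)$, so its dimension is $\dim\Psi$.

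Put $a_1=0$ and choose a basis $a_2,\dots,a_g$ of $\operatorname{span}\Phi$ from $R\cap\Phi$. There are $q+1$ covers of $\Phi$ in $\Phi'$. From each of $q$ of them choose a generator outside $\Phi$, and call these $a_{g+1},\dots,a_{g+q}$. Since $\Phi'/\Phi$ is simplicial, $a_2,\dots,a_{g+q}$ are linearly independent. For the same reason, whenever $[g]\subseteq S\subseteq[g+q]$, the vectors $a_i$ with $i\in S$ lie in a face of $K$ of dimension $|S|-1$. The points $v+a_i$, $i\in S$, therefore lie in a face of $C_0$ of that dimension.

The points $v+a_1,\dots,v+a_{g+q}$ are affinely independent and lie in a proper face of $C_0$. The affine hull of this face avoids $0\in\operatorname{relint}C_0$, so the points are linearly independent. Clear their denominators and complete them to a basis with unit vectors. $\square$

Whether all polytopes of large dimension have large simplex quotients is a question that goes back to Perles, see [15]. We only need cones with few generators, for which an elementary halving argument suffices.

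**Proposition 2.3 (existence of adapted bases).** *Given an explicit $f$ with $d\ge1$, one can compute in polynomial time a $(g,q)$-adapted basis with*

$$
q+1\ge\frac{d}{\log_2(2N)}.
$$

*Proof.* We may assume that $v_i\ne0$ for $i\in I_0$. Compute $x_0\in\operatorname{relint}(\operatorname{argmin}f)$ and an interior point $y$ of $P$, and put $c=y-x_0$. Then $C_0=\partial f(x_0)$, and $c^Tv_i<0$ for $i\in I_0(x_0)$.

Order vectors $a\in\mathbb R^n$ lexicographically, first by $c^Ta$ and then by their coordinates. For $j\ge1$, let $v_{i_j}$ be the largest $v_i$ with $i\in I_j(x_0)$, and put $v=\sum_jv_{i_j}$. Let $R$ consist of the vectors $v_i$ with $i\in I_0(x_0)$ and the nonzero differences $v_i-v_{i_j}$ with $i\in I_j(x_0)$. All elements of $R$ are negative in this order, so $K=\operatorname{cone}(R)$ is pointed. Furthermore, $|R|\le N$, and (3) gives (4).

We now construct faces
$$\{0\}=\Phi_0\subsetneq\Phi_1\subsetneq\dots\subsetneq\Phi_\kappa=K.$$
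Given $\Phi_i\ne K$, start at $\Psi=\Phi_i$. Replace $\Psi$ by one of its covers for as long as this can be done with $\Psi/\Phi_i$ simplicial. At least one step is possible. Let $\Phi_{i+1}$ be the final face.

Let $N^{(i)}$ be the number of extreme rays of $K/\Phi_i$, and let $e=\dim(\Phi_{i+1}/\Phi_i)$. If $\Psi$ covers $\Phi_{i+1}$, then $\Psi/\Phi_i$ has dimension $e+1$ and is not simplicial. It thus has at least $e+2$ extreme rays, of which exactly $e$ lie in $\Phi_{i+1}/\Phi_i$. Two different covers of $\Phi_{i+1}$ intersect in $\Phi_{i+1}$, so they share none of their additional rays. Consequently, $N^{(i+1)}\le N^{(i)}/2$.

Since $N^{(0)}\le N$ and $N^{(\kappa-1)}\ge1$, we get $\kappa\le\log_2(2N)$. Some step of the chain therefore raises the dimension by at least $d/\log_2(2N)$. Apply Lemma 2.2 to this step. $\square$

### 2.3 The $l_1$ norm and total variation on graphs

For standard functions, the logarithmic loss disappears.

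**Proposition 2.4 (standard functions).** *If $f$ is standard and $n\ge2$, then $d\in\{n-1,n\}$, and a $(1,d-1)$-adapted basis can be computed in polynomial time.*

*Proof.* It suffices to satisfy (4) with a simplicial cone $K$, and to apply Lemma 2.2 with $\Phi=\{0\}$ and $\Phi'=K$.

For $\lambda\|x\|_1$, we have $d=n$. The cell $C_0$ is $[-\lambda,\lambda]^n$, or $(-\infty,\lambda]^n$ under nonnegativity constraints. Take $v=\lambda\mathbf 1$ and $R=\{-2\lambda e_i\mid i\in[n]\}$.

For total variation, with or without constraints, the minimizers form a line or a ray with $\mathbf 1$ in its relative interior. Thus $d=n-1$, and $C_0$ is the Minkowski sum of the segments with endpoints $\pm\lambda_{ij}(e_i-e_j)$. Choose a depth-first search tree of the graph. Every link joins a node $i$ to one of its ancestors $j$. With this orientation, put

$$
v=\sum_{\{i,j\}\in E}\lambda_{ij}(e_i-e_j),\qquad R=\{-2\lambda_{ij}(e_i-e_j)\mid\{i,j\}\in E\}.
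$$

Then (4) holds. Each $e_i-e_j$ is the sum of the corresponding vectors along the tree path from $i$ up to $j$. Hence $K$ is generated by the $n-1$ linearly independent elements of $R$ that belong to the tree. $\square$

## 3 Operators with prescribed well-posedness

Subsection 3.1 gives a quantitative form of the criterion for well-posedness. Subsection 3.2 combines it with adapted bases.

### 3.1 The dimension of the solution set

Let $\mathcal S(b)$ be the solution set of (1). Define

$$
\mu_f(A)=\min\{\dim F\mid F\text{ is a cell and }F\cap\operatorname{row}(A)\ne\emptyset\},\qquad \delta_f(A)=\operatorname{nullity}(A)-\mu_f(A).
$$

The first quantity is the one studied in [7, Section 4.3]. The following is a variant of [7, Theorem 1.1] and rests on the same ideas. We include the proof because we need the exact dimension.

**Proposition 3.1 (criterion for well-posedness).** *For explicit $f$, the set $\mathcal S(b)$ is nonempty for all $b$, and $\max_b\dim\mathcal S(b)=\delta_f(A)$. In particular, $A$ is well-posed if and only if $\mu_f(A)\ge\operatorname{nullity}(A)$.*

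*Proof.* Problem (1) is a quadratic program over the epigraph of $f$ and is bounded below. It has a solution $x$ by the Frank–Wolfe theorem. By strict convexity of the squared norm, all solutions have the same image under $A$. With $u=A^T(b-Ax)$, the optimality condition gives

$$
\mathcal S(b)=X(u)\cap(x+\operatorname{Null}A).\tag{5}
$$

Let $F$ be a minimal face of $C(u)$ that meets $\operatorname{row}(A)$. Then $\operatorname{lin}F\cap\operatorname{row}(A)=\{0\}$. Otherwise, some line in $\operatorname{row}(A)\cap\operatorname{aff}F$ would meet $F$, and since $F$ contains no line, it would meet a proper face. Therefore

$$
\dim\mathcal S(b)\le\dim\big((\operatorname{lin}F)^\perp\cap\operatorname{Null}A\big)=\operatorname{nullity}(A)-\dim F\le\delta_f(A).
$$

Conversely, let $u=A^Tz$ lie in a cell of dimension $\mu_f(A)$. Take $x\in\operatorname{relint}X(u)$ and $b=Ax+z$. Then $x$ solves (1), and $\dim X(u)\ge n-\mu_f(A)$. By (5), $\dim\mathcal S(b)\ge\delta_f(A)$.

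Finally, a single-valued solution map of (1) is continuous by [7, Theorem 3.3]. $\square$

Since $C_0$ meets every row space, $\mu_f(A)\le d$. Thus operators of nullity greater than $d$ are ill-posed. Also, appending rows cannot increase $\mu_f$. Every well-posed $A'$ containing the rows of $A$ therefore satisfies

$$
\operatorname{rank}A'\ge n-\mu_f(A)=\operatorname{rank}A+\delta_f(A).\tag{6}
$$

### 3.2 Rescaling an adapted basis

A matrix $B\in\mathbb R^{m\times n}$ with $1\le m\le n$ has *full spark* if all its $m\times m$ minors are nonzero. The next theorem translates two properties of $B$, neither of which involves the cells of $f$, into well-posedness and ill-posedness. The device of isolating the leading term of a Cauchy–Binet expansion is borrowed from the rank extractors of Gabizon and Raz [9].

**Theorem 3.2 (transfer to an arbitrary penalty).** *Let $U$ be a $(g,q)$-adapted basis for $f$, and let $B\in\mathbb Z^{m\times n}$ with $1\le m\le n$ and $n-m\le d$. Let $\beta$ be a height bound that also bounds the absolute values of the entries of $U$ and $B$. Define*

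$$
t=(2n\beta)^{2n},\qquad D=\operatorname{diag}(t,t^2,\dots,t^n),\qquad A=BDU^T.
$$

1. *If $B$ has full spark, then $A$ is well-posed for $f$.*
2. *If $\operatorname{row}(B)$ contains a nonzero vector $z\ge0$ whose support is contained in a set $S$ with $[g]\subseteq S\subseteq[g+q]$, then $\mu_f(A)\le|S|-1$.*

*Proof.* For the first statement, put $k=n-m=\operatorname{nullity}(A)$, and let $F$ be any cell of dimension less than $k$. Since $k\le d$, the cell $F$ does not contain the origin. Its linear span has dimension at most $k$. Using the height bound and adding unit vectors, we obtain a matrix $W\in\mathbb Z^{n\times k}$ of rank $k$, with entries bounded by $\beta$, such that $F\subseteq\operatorname{col}(W)$.

It suffices to show that $[A^T\mid W]$ is nonsingular. Indeed, this gives $\operatorname{row}(A)\cap\operatorname{col}(W)=\{0\}$, so that $\operatorname{row}(A)$ misses $F$, and Proposition 3.1 applies.

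Write $B_T$ and $U_T$ for the submatrices with columns in $T$. We have

$$
[A^T\mid W]=[U\mid W]\begin{pmatrix}DB^T&0\\0&I_k\end{pmatrix}.
$$

The Cauchy–Binet formula gives

$$
\det[A^T\mid W]=\sum_{T\subseteq[n],\ |T|=m}\det(B_T)\,\det[U_T\mid W]\;t^{\sum_{i\in T}i}.\tag{7}
$$

The images of $u_1,\dots,u_n$ span the $m$-dimensional space $\mathbb R^n/\operatorname{col}(W)$. The sets $T$ with $\det[U_T\mid W]\ne0$ are exactly the bases of the matroid of these images. A matroid whose elements have distinct weights has a unique basis of maximum weight. Since every $\det(B_T)$ is nonzero, exactly one nonzero term of (7) has the largest exponent, say $e$.

The coefficient of this term is a nonzero integer. The absolute values of all coefficients in (7) sum to at most
$$2^n(n!\,\beta^n)^2<t.$$
The remaining terms therefore have total absolute value less than $t\cdot t^{e-1}$, and (7) is nonzero.

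For the second statement, note that $\operatorname{row}(A)$ contains $UDz=\sum_{i\in S}t^iz_iu_i$. By Definition 2.1, this vector is a positive multiple of a convex combination of points in one cell of dimension $|S|-1$. Hence $\operatorname{row}(A)$ meets that cell. $\square$

The entries of $A$ have $O(n^2\log(2n\beta))$ bits, so $A$ can be computed in polynomial time. In particular, the cells that occur in the first part of the proof never have to be listed.

## 4 Implications

We now apply Theorem 3.2 to two kinds of matrices $B$. Subsection 4.1 proves co-NP-completeness, and Subsection 4.2 gives the complementary algorithm. Subsection 4.3 proves the gap results.

### 4.1 Co-NP-completeness

The partition problem asks whether given positive integers $p_1,\dots,p_r$ satisfy $\sum_l\pm p_l=0$ for some choice of signs. It is NP-complete [10]. Sums of numbers were encoded as minors by Khachiyan [14] and Erickson [6], and the curve below is taken from this line of work. For our purpose, the resulting dependency must in addition have nonnegative coefficients and a suitably placed support.

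**Lemma 4.1 (encoding a partition).** *Given positive integers $p_1,\dots,p_r$, an integer $g\ge1$ and $n\ge g+2r$, put $k=g+r$. In time polynomial in $n$ and the input length, one can compute $B\in\mathbb Z^{(n-k)\times n}$ of rank $n-k$ with the following properties.*

1. *If there is no partition, then $B$ has full spark.*
2. *If there is a partition, then $\operatorname{row}(B)$ contains a vector $z\ge0$ whose support $S$ satisfies $|S|=k$ and $[g]\subseteq S\subseteq[g+2r]$.*

*Proof.* Divide $[g+2r]$ into consecutive classes $Q_0,\dots,Q_{k-1}$, of which the first $g$ are singletons and the last $r$ are pairs. Let $\Delta=1+\sum_lp_l$. Define integers $\tau_1<\dots<\tau_n$ as follows:

- $\tau_1=-\Delta\sum_{j=1}^{k-1}3^j$;
- for $1\le j<g$, the element of $Q_j$ receives the value $\Delta3^j$;
- for $j=g-1+l$ with $l\in[r]$, the elements of $Q_j$ receive the values $\Delta3^j-p_l$ and $\Delta3^j+p_l$;
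- $\tau_i=\Delta3^k+i$ for $i>g+2r$.

Suppose that a nonempty set $S$ has $\sum_{i\in S}\tau_i=0$. Only $\tau_1$ is negative, and $|\tau_1|<\Delta3^k$. Thus $1\in S\subseteq[g+2r]$. With $c_j=|S\cap Q_j|\in\{0,1,2\}$, we have

$$
0=\Delta\sum_{j=1}^{k-1}(c_j-1)3^j+e,
$$

where $e$ is a signed sum of some of the $p_l$. Since $|e|<\Delta$, both terms vanish. Uniqueness of balanced ternary expansions gives $c_j=1$ for all $j$. Hence $|S|=k$, and $e=0$ describes a partition. Conversely, each partition gives a zero-sum set with one element in every class.

Put $\sigma_i=(-1)^{k-1-j}$ for $i\in Q_j$, and $\sigma_i=1$ for $i>g+2r$. Let $H\in\mathbb Z^{k\times n}$ have the columns

$$
\sigma_i\,(1,\tau_i,\dots,\tau_i^{k-2},\tau_i^{k})^T.
$$

For $|S|=k$, the generalized Vandermonde determinant is

$$
\det H_S=\pm\Big(\sum_{i\in S}\tau_i\Big)\prod_{i<i',\ i,i'\in S}(\tau_{i'}-\tau_i).
$$

Taking $S$ with $1\notin S$ shows that $H$ has rank $k$. Let the rows of $B$ be an integer basis of the vector space $\operatorname{Null}H$.

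If there is no partition, every $k$ columns of $H$ are independent. No nonzero vector of $\operatorname{row}(B)$ then vanishes on $n-k$ coordinates, which means that $B$ has full spark.

If there is a partition, let $S$ be the corresponding zero-sum set. Define

$$
z_i=\frac{\sigma_i}{\prod_{i'\in S\setminus\{i\}}(\tau_i-\tau_{i'})}\quad(i\in S),\qquad z_i=0\quad(i\notin S).
$$

For $i\in S\cap Q_j$, exactly $k-1-j$ factors in the denominator are negative, so $z_i>0$. The entries of $Hz$ are divided differences of monomials at the $k$ nodes $\tau_i$, $i\in S$. These vanish in degrees at most $k-2$ and equal $\sum_{i\in S}\tau_i=0$ in degree $k$. Thus $z\in\operatorname{row}(B)$. $\square$

**Theorem 4.2 (reduction for every explicit function).** *There is a deterministic polynomial time algorithm with the following property. Its input is an explicit $f$ and positive integers $p_1,\dots,p_r$ with $2r+1\le d(f)/\log_2(2N)$. Its output is an integer matrix that is ill-posed for $f$ if and only if $p_1,\dots,p_r$ admit a partition. For standard $f$, it suffices that $2r+2\le n$.*

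*Proof.* Proposition 2.3 or 2.4 gives a $(g,q)$-adapted basis with $q\ge2r$. Take $B$ from Lemma 4.1 and $A$ from Theorem 3.2. The nullity of $A$ is $k=g+r\le d$. If there is no partition, then $A$ is well-posed. Otherwise $\mu_f(A)\le k-1$, and $A$ is ill-posed by Proposition 3.1. $\square$

*Proof of Theorem 1.1, part 1.* We have $\log N_n=O(\log n)$ and $d_n\ge n^\varepsilon$. The hypothesis of Theorem 4.2 therefore holds in a dimension $n$ that is polynomial in $r$. This proves co-NP-hardness.

For membership in co-NP, ill-posedness is certified by a point $x\in P$ such that $\partial f(x)$ meets $\operatorname{row}(A)$ and has dimension less than $\operatorname{nullity}(A)$. Both conditions can be checked from (3) in polynomial time. They depend only on the sets $I_j(x)$. Prescribing these sets gives a system of linear equations and strict inequalities, so $x$ can be chosen with polynomial bit length. $\square$

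**Corollary 4.3 (running time).** *Assume ETH. If a family satisfies $d_n=\Omega(n)$, its verification problem cannot be solved in time $2^{o(n/\log n)}\operatorname{poly}(|A|)$. For a family of standard functions, it cannot be solved in time $2^{o(n)}\operatorname{poly}(|A|)$.*

*Proof.* The textbook reduction from 3-SAT to the partition problem, through subset sum, produces a number of integers that is linear in the number of variables and clauses. By the sparsification lemma [12], ETH therefore excludes solving the partition problem in time $2^{o(r)}$ times a polynomial. Theorem 4.2 applies with $n=O(r\log r)$ in the first case and with $n=O(r)$ in the second. $\square$

Trying all possible active sets in (3) takes $2^N$ times a polynomial. Under ETH, the exponent of this exhaustive search is thus optimal up to a constant factor for the $l_1$ norm, and for total variation on every family of connected graphs with $O(n)$ links.

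### 4.2 Minimizers of small codimension

*Proof of Theorem 1.1, part 2.* If $\operatorname{nullity}(A)>d$, then $A$ is ill-posed. Otherwise, by Proposition 3.1, it suffices to list the cells of dimension less than $d$ and to intersect each with $\operatorname{row}(A)$.

Let $J=1$, and let $F$ be a cell of dimension $e<d$. By (3), there are sets $\emptyset\ne I'\subseteq I_1$ and $I''\subseteq I_0$ with $|I'|+|I''|=e+1$ such that

$$
\operatorname{conv}\{v_i\mid i\in I'\}+\operatorname{cone}\{v_i\mid i\in I''\}
$$

is an $e$-dimensional subset of $F$. The point
$$u=\frac1{|I'|}\sum_{i\in I'}v_i+\sum_{i\in I''}v_i$$
then lies in $\operatorname{relint}F$, so $F=C(u)$. There are at most $(N+1)^d$ candidates for $u$. For each of them, linear programming gives a point $x\in\operatorname{relint}X(u)$, and thereby the cell $C(u)=\partial f(x)$.

If $f(x)=\|Lx\|_1$, each cell is determined by the sign vector of $Lx$. These sign vectors describe the faces of a hyperplane arrangement of rank $d$, so there are $N^{O(d)}$ of them. They can be listed by adding one row of $L$ at a time and testing each extension by linear programming.

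Since $N_n$ is polynomial in $n$, the running time follows. If $d_n=n^{o(1)}$, co-NP-hardness would give a $2^{\nu^{o(1)}}$ time algorithm for 3-SAT instances of length $\nu$, contradicting ETH. $\square$

Some restriction on the form of $f$ is needed in this part. The function $|x_1|+\sum_{i\ge2}\max\{x_i,0\}$ has $d=1$, and its zero-dimensional cells are the points of $\{-1,1\}\times\{0,1\}^{n-1}$. Let $\operatorname{Null}A$ be spanned by $(-p_1,p_2,\dots,p_n)$, with positive integers $p_i$. Then $A$ is ill-posed exactly when some subset of $p_2,\dots,p_n$ sums to $p_1$.

### 4.3 Detecting bad measurements

We use the following result of Bhattiprolu, Guruswami, Lee and Ren.

**Theorem 4.4 ([3, Theorem 1.1(a) and Section 4]).** *For every constant $\gamma>1$, the following promise problem is NP-hard under randomized polynomial time reductions with two-sided error. Given a rational subspace $V\subseteq\mathbb R^\ell$ and an integer $s\ge1$, distinguish the cases:*

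- *(Yes) Some nonzero $x\in V\cap\{0,1\}^\ell$ has $\|x\|_0\le s$.*
- *(No) Every nonzero $x\in V$ has $\|x\|_0\ge\gamma s$.*

Theorem 3.2 requires full spark, which is much stronger than the No condition. The next lemma obtains it while keeping a sparse nonnegative vector in the Yes case. It spreads the coordinates over a random bipartite graph, in the spirit of distance amplification for codes [2].

**Lemma 4.5 (from a sparsity gap to full spark).** *Let $(V,s)$ be an instance with gap $\gamma$ and $V\ne\{0\}$. Let $\varepsilon\in(0,1)$ be rational, and let $g,q,h,n$ be positive integers with*

$$
g+q\le n,\qquad 2\ell+5+2q\exp(-\varepsilon\gamma/10)\le h\le q.\tag{8}
$$

*Put $m=n-g-q+h$. In time polynomial in $n$ and the input length, one can sample $B\in\mathbb Z^{m\times n}$ such that the following holds with probability at least $9/10$.*

1. *In the Yes case, $\operatorname{row}(B)$ contains a nonzero $z\ge0$ whose support $S$ satisfies $[g]\subseteq S\subseteq[g+q]$ and $|S|\le g+\varepsilon q$.*
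2. *In the No case, $B$ has full spark.*

*Proof.* Let the rows of $Z\in\mathbb Z^{a\times\ell}$ be a basis of $V$. Note that $a\le\ell<h\le m$.

Define sets $\Gamma_i\subseteq[\ell]$ for $i\in[n]$. Put $\Gamma_i=[\ell]$ for $i\le g$ and $\Gamma_i=\emptyset$ for $i>g+q$. For the remaining $i$, include each element independently with probability $\varepsilon/(10s)$.

Let $M\in\mathbb Z^{\ell\times n}$ have $M_{ji}=0$ for $j\notin\Gamma_i$. Choose its other entries, and all entries of a matrix $Y\in\mathbb Z^{(m-a)\times n}$, independently and uniformly from $\{1,\dots,20n2^n\}$. Set

$$
B=\begin{pmatrix}ZM\\Y\end{pmatrix}.
$$

In the Yes case, let $x$ be the sparse vector and put $z=M^Tx\in\operatorname{row}(B)$. This vector is nonnegative, and $z_i>0$ exactly when $\Gamma_i$ meets the support of $x$. This holds for all $i\le g$ and for no $i>g+q$. The expected number of other such indices is at most $\varepsilon q/10$. Markov's inequality proves the first statement.

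In the No case, put $\eta=\exp(-\varepsilon\gamma/10)$. For $X\subseteq[\ell]$ with $|X|\ge\gamma s$, let $\xi_X$ be the number of $i\in[g+q]$ with $\Gamma_i\cap X=\emptyset$. This is a sum of $q$ independent indicators, each of mean at most $\eta$. Hence
$$\mathbb E\,2^{\xi_X}\le(1+\eta)^q\le2^{2q\eta}.$$
By Markov's inequality and a union bound over $X$,

$$
\xi_X\le h-\ell\quad\text{for all }X\text{ with }|X|\ge\gamma s,\tag{9}
$$

except with probability at most $2^{2\ell+2q\eta-h}\le1/32$.

Fix sets $\Gamma_i$ that satisfy (9), and fix $T\subseteq[n]$ with $|T|=m$. We claim that $\det B_T$ is a nonzero polynomial in the free entries of $M$ and $Y$. The set $T'=T\cap[g+q]$ has at least $h$ elements. We select distinct $i_1,\dots,i_a\in T'$ and $j_c\in\Gamma_{i_c}$ such that the columns $j_1,\dots,j_a$ of $Z$ are independent.

Suppose that $c<a$ pairs have been selected. Some nonzero $x\in V$ vanishes at $j_1,\dots,j_c$, and its support $X$ has at least $\gamma s$ elements. By (9), at least $\ell>c$ indices $i\in T'$ satisfy $\Gamma_i\cap X\ne\emptyset$. Choose an unused one as $i_{c+1}$, and choose $j_{c+1}\in\Gamma_{i_{c+1}}\cap X$. The new column of $Z$ is independent of the earlier ones, since $x\in\operatorname{row}(Z)$ vanishes at $j_1,\dots,j_c$ but not at $j_{c+1}$.

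Now substitute the unit vector $e_{j_c}$ for column $i_c$ of $M$, and zero for its other columns. Let $Y$ be an identity matrix on the $m-a$ remaining columns of $T$, and zero elsewhere. After a permutation of columns, $B_T$ is block diagonal with nonsingular blocks. This proves the claim.

Each polynomial $\det B_T$ has degree at most $n$. By the Schwartz–Zippel lemma and a union bound over $T$, some maximal minor vanishes with probability at most $1/20$. Since $1/32+1/20<1/10$, the second statement follows. $\square$

Apply Theorem 3.2 to this matrix $B$ and a $(g,q)$-adapted basis. This is permitted because $n-m=g+q-h\le d$. With probability at least $9/10$, the resulting matrix $A$ is well-posed in the No case, and in the Yes case it satisfies

$$
\mu_f(A)\le g-1+\varepsilon q,\qquad \delta_f(A)\ge(1-\varepsilon)q-h+1.\tag{10}
$$

*Proof of Theorem 1.2.* By decreasing $\varepsilon$, we may assume that $1/\varepsilon$ is an integer. Proposition 2.4 gives $g=1$ and $q\in\{n-2,n-1\}$, so $A$ has at most $h+1$ rows. In the Yes case, (10) gives $\mu_f(A)\le\varepsilon n$, and (6) gives case (I). In the No case we obtain (W). It remains to choose parameters that satisfy (8). Instances with bounded $\ell$ or with $V=\{0\}$ can be solved directly.

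For the first assertion, take a constant $\gamma$ with $\exp(-\varepsilon\gamma/10)\le\varepsilon/4$. Choose a dimension $n=O(\ell)$ of the family with $\varepsilon n/2\ge2\ell+7$, and put $h=\lfloor\varepsilon n\rfloor-1$. Then (8) holds, and the reduction takes polynomial time. By Theorem 4.4, a polynomial time algorithm distinguishing (W) from (I) would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

For the second assertion, start from an instance $(V_0,s_0)$ in $\mathbb R^{\ell_0}$ with gap $2$. Replace it by $(V_0^{\otimes\rho},s_0^\rho)$, where $\rho=\lceil2\log_2\log_2\ell_0\rceil$. Tensor powers of Boolean vectors are Boolean, and the least support size of a nonzero vector is multiplicative under tensor products of subspaces [3, Fact 2.2]. The new instance therefore has $\ell=\ell_0^\rho$ and gap $\gamma=2^\rho\ge(\log_2\ell_0)^2$.

Choose $n=O(\ell^{1/\varepsilon})$ with $n^\varepsilon\ge2\ell+9$, and put $h=\lfloor n^\varepsilon\rfloor-1$. Since $\log n=O(\log\ell_0\log\log\ell_0)$, we have $q\exp(-\varepsilon\gamma/10)\le1$ for large $\ell_0$. Thus (8) holds. On inputs of length $\nu$, this reduction takes time $\nu^{O(\log\log\nu)}$. $\square$

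The same argument gives a gap for every family in the first part of Theorem 1.1.

**Corollary 4.6 (a gap for general families).** *Let $(f_n)$ be a family with $d_n\ge n^\alpha$ for some $\alpha>0$ and all large $n$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm distinguishes well-posed matrices from matrices with*

$$
\delta_{f_n}(A)\ge\frac{d_n}{2\log_2(2N_n)}.
$$

*Proof.* Take the basis from Proposition 2.3, for which $q\ge n^{\alpha/2}$ when $n$ is large. Use $\varepsilon=1/4$, $h=\lfloor q/4\rfloor$, and a constant $\gamma$ with $\exp(-\gamma/40)\le1/16$. Condition (8) holds once $q\ge16\ell+48$, which happens in a dimension polynomial in $\ell$. In the Yes case, (10) gives $\delta_{f_n}(A)\ge q/2+1$, and the bound on $q$ in Proposition 2.3 completes the proof. $\square$

By Proposition 3.1 and (6), the matrices in the second case have a solution set of at least this dimension, and they need at least this many additional measurements to become well-posed.

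## 5 Conclusions

In this work, we have shown that the hardness found in [7] for particular penalties holds for every explicit family whose minimizers have codimension at least a fixed power of $n$. Unless $\mathrm P=\mathrm{NP}$, the geometric characterization of well-posedness therefore cannot be replaced by a polynomial time test for any explicit family that permits this amount of undersampling. For the $l_1$ norm and total variation on connected graphs, even the distinction between well-posed operators and operators that need almost full rank is intractable, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

These are worst-case results, and they are consistent with the almost sure well-posedness of continuously distributed operators discussed in [16, 7]. Our matrices have entries of polynomial bit length but exponential magnitude, so we do not claim hardness for matrices with small integer entries. Further work could determine for which penalties such hardness holds, and whether the factor $\log n$ in Corollary 4.3 can be removed for general families.
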